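\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oS}{\overline{\Sigma}}
\newcommand{\oO}{\overline{\Omega}}

\title[An elementary proof of the decomposition property]
{An elementary proof of the decomposition property for a class of
Hamilton--Jacobi equations, with an application to parallel computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Festa's reconstruction of independent sub-domains rests on a theorem of Festa
and Vinter: the minimum of finitely many Lipschitz viscosity solutions is a
solution, provided that convex combinations of their active limiting
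supergradients satisfy the subsolution inequality. The known proof quotes the
max rule of nonsmooth analysis. We prove the full theorem from the definitions,
by minimizing one sum of exponentials. We then derive the error bound for the
associated parallel algorithm on a bounded domain, for an explicit choice of
interface values and assuming the usual a priori estimate for the scheme.
\end{abstract}

\maketitle

\section{Introduction}

Dynamic programming describes the value of a control problem, or of a
differential game, as the viscosity solution of a Hamilton--Jacobi equation
\cite{BC}. Solving this equation is expensive, so one would like to split it
into problems that need not communicate. A natural attempt is to divide the
target into pieces, solve one problem for each piece, and take the minimum of
the results. This works for convex Hamiltonians. For games the minimum may fail
to be a subsolution.

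Festa and Vinter \cite[Proposition 2.2]{FV} gave a sufficient condition for
Lipschitz solutions, recalled below as (H2). Their result is Theorem 2.1 of
Festa's paper \cite{F}. There, following the patchy method of Cacace et al.\
\cite{CCFP}, it is used to locate sub-domains on a coarse grid and to solve on
them in parallel. This theorem is our subject.

In both \cite{F} and \cite{FV} the only difficult step is delegated to the max
rule for limiting subdifferentials \cite[Theorem 5.5.2]{V}; see \cite{LT} for a
study of such rules. The rule in turn rests on other subdifferential calculus.
For instance, the proof of its approximate form in \cite[Proposition 3.2]{P},
written in greater generality, passes to epigraphs, applies the fuzzy sum rule,
and treats vanishing multipliers separately.

The closest direct argument we know is that of Bertucci and Lions
\cite[Theorem 4.1]{BL}, for two subsolutions of a convex equation on a
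Wasserstein space. They smooth the minimum and double the variables, with
separate parameters. They then combine two viscosity inequalities, using the
convexity of the Hamiltonian and a modulus of continuity for it.

We also smooth and penalize, and neither device is new. The quadratic penalty
is the usual one of viscosity theory \cite{CEL}, exponential penalties are
standard in optimization \cite{B}, and McShane \cite{M} obtained multipliers
as limits from penalized problems. The simplification comes from putting the
quadratic penalty \emph{inside} each exponential. Each nonsmooth function then
occurs in a single term, with a variable of its own, and this yields one
supergradient per function. An ordinary derivative in the common variable
yields the convex combination. There is one parameter and one limit. No
subdifferential calculus, separation theorem or estimate on the Hamiltonian is
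used.

Section 2 contains the complete proof of the decomposition theorem. The rest
of the paper draws the consequences considered in \cite{F}: the reconstruction
criterion in Section 3 and the error bound in Section 4. Two of the
propositions of \cite{F} need a qualification, which we explain in Examples
\ref{ex:tie} and \ref{ex:ghost}.

\section{Setting and the decomposition property}

Let $\Omega\subset\R^n$ be open, $\Gamma\subset\partial\Omega$ and
$\lambda\ge0$. Consider
\begin{equation}\label{HJ}
\lambda v+H(x,Dv)=0\quad\text{in }\Omega,\qquad v=g\quad\text{on }\Gamma .
\end{equation}
For an exit game with dynamics $\dot y=f(y,a,b)$, running cost $l$ and compact
control sets $A,B$, the Hamiltonian is
\[
H(x,p)=\min_{b\in B}\max_{a\in A}\{-f(x,a,b)\cdot p-l(x,a,b)\}.
\]
We use the standard definition of viscosity solution \cite[Chapter II]{BC}:
$\lambda v(x)+H(x,D\psi(x))$ is $\le0$ (respectively $\ge0$) whenever
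$\psi\in C^1$ touches $v$ locally from above (respectively from below) at
$x\in\Omega$. The first two hypotheses of \cite{F} are these.
\begin{itemize}
\item[(H0)] $f,l,g$ are continuous, $f,l$ are Lipschitz in $x$, and
$l\ge\rho>0$.
\item[(H1)] Problem \eqref{HJ} has a unique Lipschitz viscosity solution $v$.
\end{itemize}

Write $\Gamma=\Gamma_1\cup\dots\cup\Gamma_m$, and take $g_i\ge g$ on $\Gamma$
with $g_i=g$ on $\Gamma_i$. Throughout, $v_i:\oO\to\R$ is a Lipschitz viscosity
solution of \eqref{HJ} with $g_i$ in place of $g$, and $M$ is a common
Lipschitz constant of the $v_i$. Put
\[
\bar v:=\min_i v_i,\qquad I(x):=\{i: v_i(x)=\bar v(x)\}.
\]
The Fr\'echet superdifferential $D^+u(z)$ consists of the vectors $p$ with
$u(z')\le u(z)+p\cdot(z'-z)+o(|z'-z|)$. The limiting superdifferential
$\partial^Lu(x)$ consists of the limits of sequences $p^k\in D^+u(z^k)$ with
$z^k\to x$. The decomposability condition is the following.
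\begin{itemize}
\item[(H2)] If $x\in\Omega$ and $I(x)$ has more than one element, then
\[
\lambda\bar v(x)+H\Big(x,\sum_{i\in I(x)}\alpha_ip_i\Big)\le0
\]
for all $p_i\in\partial^Lv_i(x)$ and all $\alpha_i\ge0$ with
$\sum_{i\in I(x)}\alpha_i=1$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 2.1]{F}, \cite{FV}}]\label{main}
Under {\rm(H2)}, $\bar v$ is a Lipschitz viscosity solution of \eqref{HJ}.
Hence $\bar v=v$ if {\rm(H1)} also holds.
\end{theorem}

\begin{proof}
The function $\bar v$ is $M$-Lipschitz and equals $g$ on $\Gamma$. A test
function touching $\bar v$ from below at $x$ also touches $v_i$ from below for
$i\in I(x)$, so $\bar v$ is a supersolution.

Let $\psi\in C^1$ touch $\bar v$ from above at $x\in\Omega$, and put $I=I(x)$.
After adding $|\cdot-x|^2$ to $\psi$, we can choose a closed ball
$Q\subset\Omega$ centred at $x$ such that
\begin{equation}\label{strict}
\psi>\bar v=\min_{i\in I}v_i\quad\text{on }Q\setminus\{x\}.
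\end{equation}
If $I=\{i\}$, then $\psi$ touches $v_i$ from above and we are done. Otherwise,
for $k=1,2,\dots$, let $(y^k,(z_i^k)_{i\in I})$ minimize
\[
E_k:=\sum_{i\in I}e^{k\theta_i},\qquad
\theta_i:=\psi(y)-v_i(z_i)+k|z_i-y|^2,
\]
over $y\in Q$ and $z_i\in Q$. Denote by $\theta_i^k$ the values of $\theta_i$
at this minimizer.

When all the variables equal $x$ we have $E_k\le m$. Therefore
\[
\psi(y^k)-v_i(z_i^k)+k|z_i^k-y^k|^2\le\frac{\log m}{k}\qquad(i\in I).
\]
Since $\psi$ and $v_i$ are bounded on $Q$, this gives $z_i^k-y^k\to0$. It then
gives $\psi\le\min_{i\in I}v_i$ at every cluster point of $(y^k)$. By
\eqref{strict}, $y^k$ and all the $z_i^k$ tend to $x$, so they are interior to
$Q$ for large $k$.

The variable $z_i$ occurs only in $\theta_i$. Hence $z_i^k$ maximizes
$v_i-k|\cdot-y^k|^2$ on $Q$, and
\[
p_i^k:=2k(z_i^k-y^k)\in D^+v_i(z_i^k).
\]
In particular $|p_i^k|\le M$. In the variable $y$ the function $E_k$ is $C^1$,
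and $D_yE_k=0$ reads
\[
D\psi(y^k)=\sum_{i\in I}\alpha_i^kp_i^k,\qquad
\alpha_i^k:=\frac{e^{k\theta_i^k}}{\sum_{j\in I}e^{k\theta_j^k}} .
\]
Along a subsequence, $\alpha_i^k\to\alpha_i$ and
$p_i^k\to p_i\in\partial^Lv_i(x)$ for all $i\in I$. Thus
$D\psi(x)=\sum_{i\in I}\alpha_ip_i$ is a convex combination as in (H2), and
$\lambda\bar v(x)+H(x,D\psi(x))\le0$.
\end{proof}

\begin{remark}
The proof applies to any function $H:\Omega\times\R^n\to\R$. It does not use
(H0), the Isaacs condition, or the strict inequality $g_i>g$ off $\Gamma_i$,
all of which are assumed in \cite{F}.
\end{remark}

\begin{remark}
It matters that we obtain \emph{one} vector $p_i$ for each index. Clarke's
calculus would only place $D\psi(x)$ in the convex hull of
$\bigcup_{i\in I}\partial^Lv_i(x)$, which can be larger than the set tested in
(H2). For the two functions $|x_1|\pm x_2$ at the origin, the vector $(0,1)$
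belongs to the first set and not to the second.
\end{remark}

Under (H1) and (H2), the closed sets
\[
\Sigma_i:=\{x\in\oO: v_i(x)=v(x)\}
\]
therefore cover $\oO$. Proposition 2.1 of \cite{F} calls them independent, in
the sense that optimal trajectories starting in $\Sigma_i$ remain there. This
cannot hold for every optimal trajectory.

\begin{example}\label{ex:tie}
Take $\Omega=(-1,1)$, $f=a\in[-1,1]$, $l=1$, $\lambda=0$ and $g=0$. Let
$\Gamma_1=\{-1\}$, $\Gamma_2=\{1\}$ and $g_1(1)=g_2(-1)=2$. Then $v_1=1+x$,
$v_2=1-x$, and (H0)--(H2) hold. The control $a\equiv1$ is optimal from $0$,
and it leaves $\Sigma_1=[-1,0]$.
\end{example}

The statement becomes true when the minimizer plays optimally for the $i$-th
problem. Let $J_x$ and $J^i_x$ be the discounted costs from $x$, with exit
costs $g$ and $g_i$. Below, $a,b$ are measurable controls and $\varphi$ is a
non-anticipating strategy.

\begin{proposition}
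Assume {\rm(H0)--(H2)} and $\Gamma=\partial\Omega$. Suppose that $v$ is the
value $\sup_\varphi\inf_aJ_x(a,\varphi[a])$, and likewise $v_i$ for $J^i_x$.
Let $x\in\Sigma_i$, and let $\bar a,\bar\varphi$ satisfy
\[
J_x(a,\bar\varphi[a])\ge v(x)\ \text{ for all }a,\qquad
J^i_x(\bar a,b)\le v_i(x)\ \text{ for all }b .
\]
Then the trajectory of $(\bar a,\bar\varphi[\bar a])$ stays in $\Sigma_i$ up to
its exit time.
\end{proposition}

\begin{proof}
Let $z$ be the position, and $r$ the cost accrued, at a time $t$ before exit.
On controls equal to $\bar a$ up to time $t$, the strategy $\bar\varphi$
induces a strategy from $z$, so $v(x)\le r+e^{-\lambda t}v(z)$. Taking $b$
equal to $\bar\varphi[\bar a]$ up to time $t$, and arbitrary afterwards, gives
$r+e^{-\lambda t}v_i(z)\le v_i(x)$. Since $v_i(x)=v(x)$, we get
$v_i(z)\le v(z)$, and $z\in\Sigma_i$ by Theorem \ref{main}. The exit point, if
there is one, lies in $\Sigma_i$ by closedness.
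\end{proof}

\section{Reconstruction of the sub-domains}

From now on $\Omega$ is bounded. A grid is a finite triangulation covering
$\oO$, with simplices of diameter at most $\Delta x$. Its vertices in $\oO$ are
called nodes: boundary nodes if they lie on $\Gamma$, internal nodes otherwise.
A grid function is a real function on the nodes. The semi-Lagrangian scheme
with time step $h>0$ prescribes the data at boundary nodes and requires
$U=T(U)$ at internal nodes, where
\[
T(U)(x):=\sup_{b\in B}\inf_{a\in A}
\Big\{\frac{\mathbb I[U](x+hf(x,a,b))}{1+\lambda h}+h\,l(x,a,b)\Big\}.
\]
Here $\mathbb I$ is linear interpolation, with the value $+\infty$ at the
\emph{ghost} vertices outside $\oO$ and at points off the grid, and with
$0\cdot\infty=0$. The map $T$ is monotone, and $T(U+c)=T(U)+c/(1+\lambda h)$
for every constant $c$.

Fix a coarse grid $K$ and a fine grid $G$. The analysis in \cite{F} takes as
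input an a priori estimate for the scheme, quoted there from the literature as
Theorem 3.1. We state it as a hypothesis.
\begin{itemize}
\item[(H3)] On each grid, the scheme with data $g,g_1,\dots,g_m$ has solutions
that differ at the nodes from $v,v_1,\dots,v_m$, respectively, by at most
$C(\Delta x)^q$.
\end{itemize}
Write $\eps_K=C(\Delta x_K)^q$ and $\eps_G=C(\Delta x_G)^q$. Choose
$\eta\in[0,\eps_G]$ and put
\[
\delta:=\eps_K+M\Delta x_K+\eta .
\]
Let $V_i$ be the coarse solution with datum $g_i$, and let $V:=\min_iV_i$. Call
a coarse node $z$ \emph{rejected for $i$} if $V_i(z)>V(z)+2\delta$. Let $\oS_i$
be the union of the coarse simplices with no vertex rejected for $i$. For
$\eta=0$ this is the test used in the reconstruction algorithm of \cite{F}.

\begin{proposition}\label{gap}
Assume {\rm(H1)--(H3)}. If $z$ is rejected for $i$, $x\in\oO$ and
$|x-z|\le\Delta x_K$, then
\begin{equation}\label{between}
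v(x)+\eta\le V(z)+\delta<v_i(x)-\eta .
\end{equation}
In particular, $\Sigma_i\subset\oS_i$.
\end{proposition}

\begin{proof}
For every $j$ we have $|V_j(z)-v_j(x)|\le\delta-\eta$. Taking minima and using
Theorem \ref{main} gives $|V(z)-v(x)|\le\delta-\eta$. Hence
\[
v(x)+\eta\le V(z)+\delta<V_i(z)-\delta\le v_i(x)-\eta .
\]
A point of $\oO\setminus\oS_i$ lies in a simplex with a rejected vertex, so it
is not in $\Sigma_i$.
\end{proof}

For $\eta=0$, the contrapositive is the necessary condition of
\cite[Proposition 3.1]{F}, obtained by the same estimate. The form
\eqref{between} has a further use: outside $\oS_i$ it supplies a computable
number between $v$ and $v_i$.

\section{Application to the parallel algorithm}

To solve on $\oS_i$ alone, one needs values at the neighbouring nodes outside
$\oS_i$. These interface values are not specified in \cite{F}. We take them from
\eqref{between}. For each $i$, independently, compute the function $W_i$ on the
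fine grid defined as follows.
\begin{enumerate}
\item At a node $x\notin\oS_i$, set $W_i(x)=V(z)+\delta$, where $z$ is any
vertex rejected for $i$ of a coarse simplex containing $x$.
\item At the boundary nodes in $\oS_i$, set $W_i=g$.
\item At the internal nodes in $\oS_i$, solve $W_i=T(W_i)$.
\end{enumerate}
The output is $\overline V(x):=\min\{W_i(x): x\in\oS_i\}$.

We need the usual discrete comparison principle. We prove it by the classical
scaling argument (compare \cite{I}), which also covers $\lambda=0$.

\begin{lemma}\label{comp}
Assume {\rm(H0)}, and let $c\ge0$. Suppose that the grid functions $U,W$
satisfy $U=T(U)$ and $W=T(W)$ on a set $S$ of internal nodes, and that
$U\le W+c$ off $S$. Then $U\le W+c$ at all nodes.
\end{lemma}

\begin{proof}
Let $0<t<1$ and $\mu=\max(tU-W)$. If $\mu\ge0$, then on $S$
\[
tU=tT(U)\le T(tU)-(1-t)h\rho\le W+\mu-(1-t)h\rho .
\]
So the maximum $\mu$ is either negative or attained off $S$. Let $t\to1$.
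\end{proof}

\begin{proposition}\label{conv}
Let $\Omega$ be bounded and assume {\rm(H0)--(H3)}. The functions $W_i$ defined
above exist and are unique, and at every node of $G$
\[
|\overline V-v|\le2\eps_G-\eta .
\]
The error is thus at most $C(\Delta x_G)^q$ for $\eta=\eps_G$, and at most
$2C(\Delta x_G)^q$ for $\eta=0$.
\end{proposition}

\begin{proof}
Let $U,U_i$ be the solutions on the whole fine grid with data $g,g_i$. Lemma
\ref{comp} gives $U\le U_i$. Put $c=\eps_G-\eta$, and let $S$ be the set of
internal nodes in $\oS_i$. The values prescribed off $S$ satisfy
\begin{equation}\label{sandwich}
U-c\le W_i\le U_i+c .
\end{equation}
Outside $\oS_i$ this follows from \eqref{between} and (H3), and at the
remaining boundary nodes it follows from $g\le g_i$. Applying $T$ on $S$ is a
monotone operation that preserves \eqref{sandwich}. A monotone self-map of a
product of compact intervals has a fixed point (Knaster--Tarski). So there is
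a solution $W_i$ satisfying \eqref{sandwich} at all nodes, and it is unique by
Lemma \ref{comp}. By (H3),
\[
v-(\eps_G+c)\le W_i\le v_i+(\eps_G+c).
\]
The left inequality gives the lower bound for $\overline V$. For the upper
bound at $x$, choose $i$ with $x\in\Sigma_i$. Then $v_i(x)=v(x)$, and
$x\in\oS_i$ by Proposition \ref{gap}.
\end{proof}

\begin{remark}
The proof of \cite[Proposition 4.1]{F} treats the sub-domain solutions as if
they obeyed the whole-domain estimate $|W_i-v_i|\le\eps_G$. If this is granted,
the last three sentences above give the bound $C(\Delta x_G)^q$ stated there,
with $\eta=0$. The estimate is not automatic, however. The next example shows
that the bound fails if the nodes outside $\oS_i$ are treated as ghost
vertices.
\end{remark}

\begin{example}\label{ex:ghost}
Let $\Omega$ be the triangle with vertices $(\pm1,0)$ and $P=(-1,2)$, and let
$\Gamma$ be its base, split at the origin. Take $f=(1,-2)$, $l=1$, $\lambda=0$,
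$g=0$ and $g_{1,2}=(x_1^\pm)^2$. Integration along characteristics gives
\[
v=x_2/2,\qquad v_{1,2}=v+\big((x_1+x_2/2)^\pm\big)^2 .
\]
As $H$ is affine, (H0)--(H2) hold.

Triangulate $\oO$ with nodes in $s\mathbb Z^2$, where $1/s$ is an integer, and
take $h=s/2$. The scheme is
\[
U(x_1,x_2)=\tfrac12U(x_1,x_2-s)+\tfrac12U(x_1+s,x_2-s)+\tfrac s2 .
\]
It averages the boundary datum over a binomial law with mean $x_1+x_2/2$ and
variance $sx_2/4$, so (H3) holds with $q=1/2$. Once the grids are fine enough
that $2\delta<1$, we have $(1,0)\notin\oS_1$ and $(-1,0)\notin\oS_2$. The value
at $P$ depends on every other node with positive weight. Interface values
$+\infty$ would therefore give $W_1(P)=W_2(P)=+\infty$, however fine $G$ is.
\end{example}

\section{Conclusions}

The decomposition theorem follows, at full strength, from the first-order
conditions at a minimum point of $E_k$. Given the a priori estimate (H3) on a
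bounded domain, the single inequality \eqref{between} then provides both the
reconstruction of the sub-domains and interface values for which the parallel
algorithm keeps the error bound of the fine grid. We make no claim about the
running time of this version of the algorithm.

\end{document}
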